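# Almost Every Monotone Metric Agrees with AUROC, Even under Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

When two ROC curves cross, the choice between the models is commonly said to depend on the metric one adopts. McDermott et al. recommend the area under the ROC curve (AUROC) when the deployment is unknown, even if positives are rare, because no mistake then has a claim to priority. We give this recommendation a mathematical basis. Consider all ways of ordering models that prefer a model to any model whose ROC curve it dominates, with no assumption of additivity or smoothness. We prove that almost all of them agree with AUROC. With $m$ positives and prevalence $\pi\le 1/2$, agreement holds simultaneously for all pairs of models whose AUROCs are bounded away from 0 and 1 and differ by at least $C\sqrt{\log(1/\pi)/m}$. For a fixed AUROC gap, the dissenting fraction is at most $e^{-cm^2}$. The consensus persists when metrics can read subgroup labels. Interpolated area under the precision-recall curve (AUPRC) becomes the consensus if evaluators first agree to round precision to a fixed resolution. The proof locates individual elements, including exponentially atypical ones, in a random linear extension of the lattice of partitions in a box.

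## 1 Introduction

Models are often compared before anyone knows their decision thresholds, error costs or budgets. If one ROC curve lies above another, the comparison is easy, and the precision-recall curves agree with it [2]. If the curves cross, AUROC and AUPRC may select different models.

McDermott et al. [1] study this choice through *mistakes*: adjacent pairs of samples in which a negative outscores a positive. They observe that every correction of a mistake adds the same amount to AUROC, whereas its effect on AUPRC depends on where it occurs. Their advice for deployment-independent evaluation can be put as follows.

> **Claim 1.** If all we know about a deployment is that correcting a mistake helps, then models should be compared by AUROC, whether or not the classes are balanced.

Their argument is an appeal to indifference, and it leaves a gap. Not knowing which mistakes matter more does not make them matter equally. A deployment has some utility, which may be nonlinear and may value a correction according to the entire rest of the ranking. Indifference should therefore be applied to these utilities. It is not evident that they have any consensus. In fact, with two positives and many negatives they have a consensus that differs from AUROC (Section 2.2).

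We give equal weight to every ordering of models that rewards the correction of mistakes, and obtain three findings.

**1) Almost every monotone metric is, up to a small uniform error, a fixed increasing function of AUROC** (Theorem 1). Up to a factor $\sqrt{\log(1/\pi)}$, the error has order $m^{-1/2}$, the usual order of AUROC's own sampling error. The result covers ROC curves of every shape at once.

**2) Access to subgroup labels does not change the consensus** (Theorem 2). Almost every metric values a large number of corrections in one subgroup about as much as the same number in another, whatever their prevalences.

**3) Interpolated AUPRC is the consensus once precision has been rounded** (Theorem 3). Under class imbalance, this rounding discards the order of all but the highest-scoring samples. Adopting it is a substantive assumption about the deployment.

Theorem 1 is the main result, and the other two follow from it.

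## 2 Theoretical Analyses

Further notation is collected in Appendix A.

### 2.1 The space of monotone metrics

Fix a test set with $m$ positives and $n\ge m$ negatives. Put $N=m+n$ and $\pi=m/N$. As in [1], scores have no ties.

**Definition 1.** A *ranking* is a word $x\in\{0,1\}^N$ with $m$ ones, listing the labels in increasing order of score. Let $\mathcal P$ be the set of rankings. A *mistake* is a position $i$ with $x_i=1$ and $x_{i+1}=0$. Write $x\lessdot y$ if $y$ results from swapping the two letters of one mistake of $x$.

A *monotone metric* is a function $M:\mathcal P\to(0,1)$ such that $M(x)<M(y)$ whenever $x\lessdot y$. A *random metric* is drawn uniformly from this subset of $(0,1)^{\mathcal P}$.

The partial order generated by $\lessdot$ is ROC dominance. In combinatorics it is the lattice $L(m,n)$ of partitions inside an $m\times n$ box. After rescaling into $(0,1)$, AUROC, AUPRC (computed as average precision) and discounted cumulative gain are all monotone metrics.

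The choice of the scale $(0,1)$ does not affect comparisons. We obtain the same random ordering by giving the rankings independent utilities from any continuous distribution and conditioning on monotonicity. This ordering is uniform among the *linear extensions* of $\mathcal P$, the total orders that respect dominance [10]. Thus the probability of a comparison is the fraction of all admissible orderings that make it.

### 2.2 Almost every metric is a rescaling of AUROC

**Theorem 1.** *For every $\eta\in(0,1/2)$ there are $c,C>0$ with the following property. For all $1\le m\le n$ there is a deterministic increasing bijection $\Phi:\mathbb R\to(0,1)$ such that, whenever*
$$C\sqrt{\frac{\log(1/\pi)}{m}}\le\varepsilon\le1,$$
*a random metric $M$ satisfies, with probability at least $1-e^{-c\varepsilon^2m^2}$,*
$$\big|\Phi^{-1}(M(x))-\mathrm{AUROC}(x)\big|<\varepsilon \tag{1}$$
*for every ranking $x$ with $\mathrm{AUROC}(x)\in[\eta,1-\eta]$.*

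On this event, $M$ agrees with AUROC on every pair in this range whose AUROCs differ by at least $2\varepsilon$. For a fixed gap, the restriction on the range can be dropped.

**Corollary 1.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds whenever $\log(1/\pi)\le cm$. All but a fraction $e^{-cm^2}$ of the linear extensions of $\mathcal P$ place $y$ above $x$ for every pair with $\mathrm{AUROC}(y)\ge\mathrm{AUROC}(x)+\gamma$.*

The proofs are in Appendices B and C. The idea is to rescale the metric so that one correction should be worth about one unit. Let $w_x$ be the length of the interval in which the value at $x$ can move when all other values are frozen. Integration by parts bounds the average of $1/w_x$ by about 1. A flow through $\mathcal P$, spread over many mistakes, bounds the average of $w_x$ by about 1. Both bounds survive when each ranking is weighted exponentially by how much the metric overrates it. If overrated rankings carried nearly all the weight, the two bounds would add to less than 2, contradicting $w+1/w\ge2$.

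Uniformity over $x$ is essential. Almost all rankings have AUROC near $1/2$, so a statement about most rankings would omit every useful model. Theorem 1 applies even when the models are chosen after seeing the metric.

AUPRC belongs to the exceptional set. Take $m$ even and $n>4m$ divisible by 4. Let $x$ put half of the positives at the top and half at the bottom. Let $y$ put all positives directly below $n/4$ negatives. Then
$$\mathrm{AUROC}(x)=\tfrac12,\quad \mathrm{AUROC}(y)=\tfrac34,\quad \mathrm{AUPRC}(y)\le\frac{m}{m+n/4}<\tfrac12\le\mathrm{AUPRC}(x).$$
Under the hypothesis of Corollary 1, at most a fraction $e^{-cm^2}$ of admissible orderings side with AUPRC.

It is necessary that $m$ grow. For $m=2$, the poset $\mathcal P$ is a shifted staircase. As $n\to\infty$, its random linear extension converges, after scaling, to a deterministic surface [14, Theorem 3.8]. The level sets of that surface are curved, apart from the middle one, while those of AUROC are straight.

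### 2.3 Subgroup labels do not change the consensus

Now give each sample a tag from a finite set $\mathcal A$, such as its subgroup or even its identity. A *tagged ranking* lists the pairs (label, tag) in score order. A *tagged metric* is a function from tagged rankings to $(0,1)$ that increases whenever a mistake is corrected. Such a metric is free to favor one subgroup by any amount.

**Theorem 2.** *Let $\eta,c,\varepsilon,\Phi$ be as in Theorem 1, and let $M$ be a uniformly random tagged metric. For any fixed set $\mathcal C$ of tagged rankings with AUROC in $[\eta,1-\eta]$, inequality (1) holds on all of $\mathcal C$ with probability at least*
$$1-\min\{|\mathcal C|,|\mathcal A|^N\}\,e^{-c\varepsilon^2m^2}.$$

The proof is in Appendix C. Suppose one update corrects mistakes only in a low-prevalence subgroup, and another corrects mistakes only in a high-prevalence subgroup. If their counts differ by $2\varepsilon mn$ and both AUROCs remain in range, almost every tagged metric prefers the update with more corrections. The subgroup prevalences do not enter the comparison.

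### 2.4 AUPRC is the consensus for rounded precision-recall curves

So far, metrics have distinguished every pair of rankings. Evaluators could instead agree to read a chosen curve only to a fixed resolution.

For a monotone function $f:[0,1]\to[0,1]$ and an integer $G$, let $\hat f$ be the list of the values $\lfloor Gf(j/G)\rfloor$, $1\le j\le G$, sorted increasingly. A *summary* is a function to $(0,1)$, defined on integer sequences $0\le s_1\le\dots\le s_G\le G$, that is strictly increasing in the coordinatewise order.

**Theorem 3.** *For every $\gamma\in(0,1)$ there are $c,G_0>0$ such that, for $G\ge G_0$, a uniformly random summary $M$ has the following property with probability at least $1-e^{-cG^2}$. For all monotone $f_1,f_2:[0,1]\to[0,1]$,*
$$\int_0^1 f_2\ge\int_0^1f_1+\gamma\quad\Longrightarrow\quad M(\hat f_2)>M(\hat f_1).$$

The proof is in Appendix C. If $f$ is the ROC curve, the consensus is AUROC, with no condition on prevalence. If $f$ is the ROC curve over a specified range of false positive rates, it is partial AUROC. If $f(r)$ is the largest precision attained at recall at least $r$, it is interpolated AUPRC.

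The last case shows where imbalance enters. A cutoff that flags more than $Gm$ samples has precision below $1/G$, which rounds to zero. The rounded precision-recall curve therefore depends only on the top $G\pi$ fraction of the ranking. Improvements below that region are invisible to every summary of it.

## 3 Which Metric Should Be the Default?

**When only the direction of improvement is known, AUROC represents the consensus.** Theorem 1 establishes Claim 1 when ignorance means equal weight on all admissible orderings. Among any candidates in the stated AUROC range, almost every metric selects one within $2\varepsilon$ of the best AUROC.

**When the relevant part of a curve is known, its area represents the consensus.** Theorem 3 reduces the choice of summary to the choice of curve and resolution. These should be reported and justified.

**When low-precision operating points are known to be irrelevant, interpolated AUPRC has the same justification.** This can happen in retrieval or in selecting a few candidates for expensive validation. Low prevalence alone does not establish it. If a subgroup's positives lie outside the top $G\pi$ fraction, the rounding ignores how well they are ranked there, in line with the concern raised in [1].

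## 4 Literature Review: Averaging over Deployments and over Orders

Existing interpretations of AUROC average a specified family of linear losses. Hand [3] expresses it through a cost distribution that depends on the classifier. Hernández-Orallo, Flach and Ferri [4] obtain it from thresholds chosen by firing rate. Recent treatments include [5, 6]. In these results the form of the loss and the averaging weights are inputs, and the conclusion concerns a mean. Theorem 1 ranges over all monotone utilities and concludes near-unanimity. Piérard et al. [7] study compromises between the orderings induced by scores of a single confusion matrix.

Ranking partially ordered alternatives by a random linear extension is an established idea [8, 9]. Stanley [10] gives the correspondence with the order polytope, and Chan and Pak [19] survey the subject. Kahn and Kim [11] estimate the number of linear extensions through entropy. Brightwell and Tetali [12] show that, for the Boolean lattice, this number matches the count of level-by-level orders up to a factor subexponential in the number of elements. Counts at this precision do not by themselves locate exponentially rare elements. Limit shapes that locate individual elements are known for two-dimensional posets, including rectangles [13] and shifted staircases [14]. We know of no earlier such result for $L(m,n)$ with both sides growing.

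Three ingredients of our proof have precedents. The intervals of free movement are the *windows* studied by Aires and Kahn [15]. Our flow is an approximate normalized matching flow in the sense of Kleitman [16]; Falgas-Ravry, Räty and Tomon [17] construct well-spread flows of this kind on hypergrids to count antichains. Our reference profile is the Fermi–Dirac profile that Kim et al. [18] associate with a given AUROC. The new steps are the weighted comparison inequality (Lemma 1) and the flow on $L(m,n)$ (Lemma 3).

## 5 Limitations and Future Work

Equal weight on admissible orderings is a model of ignorance, and actual deployments need not follow it. A known threshold or budget is information that should override the consensus. Likewise, Theorem 2 concerns equal treatment of corrections and does not imply equal performance across subgroups.

Our results are asymptotic in the number of positives. The constants are not optimized and deteriorate quickly as $\eta\to0$, so we claim no numerical guarantee for a particular benchmark. We do not know whether the rate $m^{-1/2}$ is optimal. The factor $\sqrt{\log(1/\pi)}$ enters only through the number of rankings in the last estimate of the proof, and we do not know whether it is needed.

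## 6 Conclusion

Requiring a metric to reward the correction of mistakes leaves a very large family of metrics. Nevertheless, with many positives, almost all of them order models as AUROC does, up to small differences in AUROC. This remains true when negatives outnumber positives by any factor subexponential in $m$. In this sense AUROC is the default for deployment-independent comparison, and a preference for AUPRC needs support from information beyond the class ratio.

## Appendix A: Notation

Put $K=mn$, so that $m/2\le K/N\le m$. For a ranking $x$, define
$$k(x)=\#\{i<j:x_i=0,\ x_j=1\},\qquad \alpha(x)=\frac{k(x)}K=\mathrm{AUROC}(x),\qquad S_j(x)=\sum_{i\le j}x_i.$$
Each correction increases $k$ by one.

In any poset, $x\lessdot y$ means that $y$ covers $x$. A *flow* assigns a weight $\varphi_{xy}\ge0$ to each such pair. We write
$$\operatorname{out}(x)=\sum_{y\gtrdot x}\varphi_{xy},\qquad \operatorname{in}(x)=\sum_{z\lessdot x}\varphi_{zx},$$
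and do not require the two to be equal.

Implicit constants in Lemmas 1 and 2 are absolute. In the rest of Appendix B, implicit constants and the positive constants $c,C$ depend only on $\eta$.

## Appendix B: Proof of Theorem 1

We first establish three lemmas.

### B.1 A comparison inequality for random monotone functions

**Lemma 1.** *Let $Q$ be a finite poset with a function $k$ satisfying $k(y)=k(x)+1$ whenever $x\lessdot y$. Let $0<\lambda,\Theta\le1/100$. Let $p$ be a positive $C^1$ probability density on $(-\infty,t_1]$ such that $\theta=p'/p$ satisfies $|\theta|\le\Theta$. Let $(T_x)_{x\in Q}$ be independent with density $p$, conditioned on being increasing in the order of $Q$.*

*Let $\varphi$ be a flow, and suppose*
$$\delta(x)\ge\max\Big\{\Theta,\ |\operatorname{in}(x)-1|,\ |\operatorname{out}(x)-1|,\ \max_{y\gtrdot x}\varphi_{xy}\Big\}.$$
*Then, for an absolute constant $C_0$,*
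$$\sum_x\mathbb E\Big[e^{\lambda(T_x-k(x))}\big(\operatorname{out}(x)-\operatorname{in}(x)-\theta(T_x)-C_0\lambda\delta(x)\big)\Big]\le0 .$$

*Proof.* Put $\omega_x(t)=e^{\lambda(t-k(x))}$ and
$$a_x=\max_{z\lessdot x}T_z,\qquad b_x=\min_{y\gtrdot x}T_y,\qquad w_x=b_x-a_x,\qquad W_x=\int_{a_x}^{b_x}p.$$
An empty maximum is $-\infty$ and an empty minimum is $t_1$. Let $\mathbb E_x$ denote expectation given all coordinates other than $T_x$. Under this conditioning, $T_x$ has density $p/W_x$ on $(a_x,b_x)$. Put $\Omega_x=\mathbb E_x\,\omega_x(T_x)$.

Since $p(t)\le e^\Theta\int_{t-1}^tp\le e^\Theta$, the function $\omega_xp$ is bounded and vanishes at $-\infty$.

**Step 1: boundary terms.** Let
$$I_x^-=\frac{\omega_x(a_x)p(a_x)}{W_x},\qquad I_x^+=\frac{\omega_x(b_x)p(b_x)}{W_x}.$$
Let $Z$ be the probability of the conditioning event. For $x\lessdot y$, let $J_{xy}$ be the integral of $Z^{-1}\omega_x(T_x)\prod_{z\in Q}p(T_z)$ over weakly increasing vectors with $T_x=T_y$. The variables of integration are this common value and the remaining coordinates.

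In $\mathbb EI_x^+$, integration over $T_x$ cancels $W_x$. If $x$ is not maximal, splitting according to the cover that attains $b_x$ gives $\mathbb EI_x^+=\sum_{y\gtrdot x}J_{xy}$. Since $\omega_y=e^{-\lambda}\omega_x$ for $x\lessdot y$, the same argument gives $\mathbb EI_y^-=e^{-\lambda}\sum_{x\lessdot y}J_{xy}$. All these integrals are finite, and $I_x^+\ge0$ at maximal elements. Hence
$$\sum_x\mathbb E\big[I_x^--e^{-\lambda}I_x^+\big]\le0. \tag{2}$$

**Step 2: summation along the flow.** Define
$$(u_x,d_x)=\begin{cases}(b_x-T_x,\ T_x-a_x),&w_x\le4,\\[2pt] \frac4{w_x}\,(b_x-T_x,\ T_x-a_x),&4<w_x\le40,\\[2pt] \big(0,\ 8\cdot\mathbf 1\{T_x-a_x\ge12\}\big),&w_x>40.\end{cases}$$
In every case $0\le u_x\le\min\{4,b_x-T_x\}$ and $0\le d_x\le\min\{8,T_x-a_x\}$.

For $x\lessdot y$ put $o_{xy}=\mathbf 1\{w_y\le40\}(b_x-a_y)_+$. Then
$$T_x+u_x\le T_y-d_y+o_{xy}.$$
For $w_y\le40$, this follows from $T_x+u_x\le b_x$ and $T_y-d_y\ge a_y$. For $w_y>40$ and $d_y=0$, it follows from $b_x\le T_y$. In the remaining case, $T_y-8\ge a_y+4\ge T_x+u_x$. Consequently
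$$\omega_x(T_x+u_x-1)-\omega_y(T_y-d_y)\le\omega_x(T_x+u_x-1)(1-e^{-\lambda o_{xy}})\le2\lambda o_{xy}\,\omega_x(T_x). \tag{3}$$

We next bound the overlaps $o_{xy}$. Fix $x\lessdot y$ and condition on all coordinates except $T_y$. Let $b'$ be the minimum of $b_y$ and the values at the other covers of $x$, so that $b_x\le b'$. If $w_y\le40$, the conditional probability of $T_y<b'$ is at least
$$e^{-40\Theta}\,\frac{(b'-a_y)_+}{40}\ge\frac{(b'-a_y)_+}{60}.$$
Thus $\mathbb E_y\,o_{xy}$ is at most 60 times the conditional probability that $y$ is the unique cover attaining $b_x$. These events are disjoint as $y$ varies, so
$$\mathbb E\Big[\omega_x(T_x)\sum_{y\gtrdot x}o_{xy}\Big]\le60\,\mathbb E\Omega_x.$$
Multiplying (3) by $\varphi_{xy}\le\delta(x)$ and summing gives
$$\sum_x\mathbb E\big[\operatorname{out}(x)\,\omega_x(T_x+u_x-1)-\operatorname{in}(x)\,\omega_x(T_x-d_x)\big]\le120\lambda\sum_x\delta(x)\,\mathbb E\Omega_x.$$

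Put $D_x=\mathbb E_x[\omega_x(T_x+u_x-1)-\omega_x(T_x-d_x)]$. Both shifted weights equal $\omega_x(T_x)(1+O(\lambda))$, and both $\operatorname{in}(x)$ and $\operatorname{out}(x)$ are within $\delta(x)$ of 1. The last display therefore yields
$$\sum_x\mathbb E\big[D_x+(\operatorname{out}(x)-\operatorname{in}(x))\Omega_x\big]\le O(\lambda)\sum_x\delta(x)\,\mathbb E\Omega_x. \tag{4}$$

**Step 3: a single window.** We drop the subscript $x$, except on $\mathbb E_x$, and prove
$$I^--e^{-\lambda}I^++D\ge-\mathbb E_x[\omega(T)\theta(T)]-O(\lambda\Theta)\,\Omega. \tag{5}$$

Suppose first that $w\le4$. Then $D=\omega(b-1)-\omega(a)$, which has the sign of $w-1$ and is $O(\lambda\Omega)$. Using $(p(b)-p(a))/W=\mathbb E_x\theta(T)$, the left side of (5) equals
$$D\Big(1-\frac{p(a)}W\Big)-\omega(b-1)\,\mathbb E_x\theta(T).$$
We have $D(1-1/w)\ge0$ and $|p(a)/W-1/w|\le(e^{\Theta w}-1)/w\le2\Theta$. Also $\omega(b-1)=\omega(T)(1+O(\lambda))$. This proves (5).

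Suppose now that $w>4$. Since $(\omega p)'=(\lambda+\theta)\omega p$,
$$I^--e^{-\lambda}I^+\ge I^--I^+=-\lambda\Omega-\mathbb E_x[\omega(T)\theta(T)].$$
It suffices to show $D\ge\lambda\Omega$. By convexity,
$$\omega(T+u-1)-\omega(T-d)\ge\lambda(u+d-1)\,\omega(T-d).$$
If $w\le40$, then $u+d=4$, and the right side is at least $\lambda\omega(T)$.

If $w>40$, the right side is at least $6\lambda\omega(T)$ when $T-a\ge12$, and equals $-\lambda\omega(T)$ otherwise. The latter event has conditional probability at most $(12/40)e^{40\Theta}<1/2$. As $\omega$ is increasing, it carries at most half of $\Omega$. Hence $D\ge\frac52\lambda\Omega$, which completes the proof of (5).

Add (2) and (4), and apply (5) together with $\Theta\le\delta(x)$. ∎

### B.2 A reference profile for each AUROC

For $\beta\in\mathbb R$, let $\rho(s)=(1+e^{-\beta s-\zeta})^{-1}$ on $[0,1]$, where $\zeta=\zeta(\beta)$ is determined by $\int_0^1\rho=\pi$. Define
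$$A(\beta)=\frac{\iint_{s<t}(1-\rho(s))\rho(t)\,ds\,dt}{\pi(1-\pi)}=\frac{\int_0^1s\rho(s)\,ds-\pi^2/2}{\pi(1-\pi)}.$$
Also put
$$q=e^{\beta/N},\qquad [t]=\frac{q^t-1}{q-1},\qquad r_j=N\int_0^{j/N}\rho,$$
with $[t]=t$ when $\beta=0$.

**Lemma 2.**

*(i) The function $A$ is an increasing bijection from $\mathbb R$ to $(0,1)$. It satisfies $A(-\beta)=1-A(\beta)$ and $e^{-2|\beta|}/12\le A'(\beta)\le1/4$. For $\beta>0$, $1-A(\beta)\le2/\beta$.*

*(ii) We have $[r_j]=[m][j]/[N]$ and $|\partial_\beta r_j|\le m$. For every ranking $x$,*
$$\sum_{j=1}^{N-1}(S_j(x)-r_j)=K\big(A(\beta)-\alpha(x)\big)+O(m).$$

*Proof.* (i) The symmetry follows from $s\mapsto1-s$. Differentiating $\int\rho=\pi$ gives $\partial_\beta\rho=\rho(1-\rho)(s-\bar s)$, where $\bar s$ is the mean of $s$ under the weight $\rho(1-\rho)$. Thus
$$A'(\beta)=\frac{\int_0^1\rho(1-\rho)(s-\bar s)^2\,ds}{\pi(1-\pi)}.$$
The upper bound follows because $\int\rho(1-\rho)\le\pi(1-\pi)$ and a variance on $[0,1]$ is at most $1/4$. The lower bound follows from $\rho\ge\pi e^{-|\beta|}$, $1-\rho\ge(1-\pi)e^{-|\beta|}$ and $\int(s-\bar s)^2\ge1/12$.

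For $s<t$,
$$\rho(s)(1-\rho(t))=e^{-\beta(t-s)}(1-\rho(s))\rho(t)\le e^{-\beta(t-s)}\rho(t).$$
For $\beta>0$, integration gives $\pi(1-\pi)(1-A(\beta))\le\pi/\beta$. This proves the last bound, and with the symmetry it proves surjectivity.

(ii) Let $R(s)=\int_0^s\rho$. Direct integration gives
$$e^{\beta R(s)}-1=\frac{e^\zeta}{1+e^\zeta}\,(e^{\beta s}-1).$$
Dividing the case $s=j/N$ by the case $s=1$ gives the identity for $[r_j]$. The case $\beta=0$ is immediate. The derivative bound follows from $|\partial_\beta\rho|\le\rho$.

Since $r_j$ increases from 0 to $m$,
$$\sum_{j=1}^{N-1}r_j=N^2\int_0^1R+O(m)=mN-\frac{m^2}2-KA(\beta)+O(m).$$
If the positives of $x$ are at $i_1<\dots<i_m$, then $k(x)=\sum_l(i_l-l)$. Hence
$$\sum_{j=1}^{N-1}S_j(x)=\sum_l(N-i_l)=mN-\frac{m(m+1)}2-k(x).$$
Subtracting finishes the proof. ∎

Put $\eta_0=\eta/2$. For real $\tau$, let $\tau^\flat$ be the nearest point of $[\eta_0,1-\eta_0]$, and define
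$$B(\tau)=A^{-1}(\tau^\flat).$$
By Lemma 2, $B$ is nondecreasing, bounded by $2/\eta_0$ in absolute value, and Lipschitz with a constant depending only on $\eta$. Moreover $B(1-\tau)=-B(\tau)$. Since $\eta_0<1/4$ and $A'\le1/4$, we have $B(\tau)\le-1$ for $\tau\le\eta_0$.

### B.3 A flow through all rankings

**Lemma 3.** *For every $\epsilon\in[0,1]$ there are a flow $\varphi$ on $\mathcal P$ and numbers $\sigma(x)\in[c/m,1]$ such that $|\operatorname{in}(x)-1|$, $|\operatorname{out}(x)-1|$ and every $\varphi_{xy}$ are $O(\sigma(x))$. Writing $\alpha=\alpha(x)$,*
$$N\big(\operatorname{out}(x)-\operatorname{in}(x)\big)=-B(\alpha+\epsilon)+\sigma(x)\Big[\frac KN\big((\alpha+\epsilon)^\flat-\alpha\big)+O(\sqrt m)\Big]. \tag{6}$$

*Proof.* **Step 1: weights attached to one ranking.** For a ranking $v$, take $\beta_v=B(\alpha(v)+\epsilon)$. Let $q=q_v$, $[\cdot]$ and $r_j$ correspond to this parameter, and write $S_j=S_j(v)$. For $1\le j<N$, define $g_j>0$ by
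$$\frac1{g_j}=\frac{\int_0^1q^{\,r_j+t(S_j-r_j)}\,dt}{\int_0^1q^t\,dt},\qquad\text{so that}\qquad g_j\big([S_j]-[r_j]\big)=S_j-r_j.$$
Define
$$F_v(i)=\frac{q^{S_i-i}}{N^2}\sum_{j=1}^{N-1}g_j\,\frac{[\min(i,j)]\,\big([N]-[\max(i,j)]\big)}{[N]}\qquad(0\le i\le N),$$
$$h_v(i)=\frac1{N^2}\sum_{j=1}^{N-1}g_j\Big(\mathbf 1\{i\le j\}-\frac{[j]}{[N]}\Big)\qquad(1\le i\le N).$$
Then $F_v(0)=F_v(N)=0$. Since $[i]-[i-1]=q^{i-1}$,
$$q^{1-v_i}F_v(i)-F_v(i-1)=q^{S_{i-1}}h_v(i). \tag{7}$$
If the positives of $v$ are at $i_1<\dots<i_m$, then $\sum_lq^{l-1}\mathbf 1\{i_l\le j\}=[S_j]$ and $\sum_lq^{l-1}=[m]$. Lemma 2(ii) therefore gives
$$\sum_{l=1}^mq^{l-1}h_v(i_l)=\frac1{N^2}\sum_j(S_j-r_j)=\frac{K\big((\alpha(v)+\epsilon)^\flat-\alpha(v)\big)+O(m)}{N^2}. \tag{8}$$

All $g_j$, and all powers $q^t$ with $|t|\le N$, lie between two positive constants. Also $\sum_j\min(i,j)(N-\max(i,j))/N=i(N-i)/2$. Together with (7), this gives
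$$c\,\frac{\min(i,N-i)}N\le F_v(i)\le C,\qquad |h_v(i)|\le\frac CN,\qquad |F_v(i)-F_v(i-1)|\le\frac CN. \tag{9}$$
Put
$$\kappa(v)=\sum_{i\text{ a mistake of }v}F_v(i),\qquad\sigma(v)=\frac1{1+\kappa(v)}.$$
There are at most $m$ mistakes, so $c/m\le\sigma(v)\le1$.

**Step 2: definition of the flow.** Let the positives of $x$ be at $i_1<\dots<i_m$. Form $x^l$ by deleting the $l$-th positive and appending a positive at the end of the word. If $y$ results from correcting a mistake at $i_l$, set
$$\varphi_{xy}=\sigma(x^l)\,F_{x^l}(i_l).$$
Here $y^l=x^l$. Thus an edge that enters $x$ by moving its $l$-th positive has weight $\sigma(x^l)F_{x^l}(i_l-1)$.

The word $x^l$ is the same for all positives in one run of consecutive ones. Telescoping over each run, and using $F(0)=F(N)=0$, gives
$$\operatorname{out}(x)-\operatorname{in}(x)=\sum_{l=1}^m\sigma(x^l)\big(F_{x^l}(i_l)-F_{x^l}(i_l-1)\big).$$
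In $x^l$ there are $l-1$ ones before position $i_l$. The letter at that position is zero exactly when $i_l$ is a mistake of $x$. So (7) gives
$$\operatorname{out}(x)-\operatorname{in}(x)=\sum_{l=1}^m\sigma(x^l)\,q_{x^l}^{\,l-1}h_{x^l}(i_l)-\sum_{l:\ i_l\text{ a mistake}}(q_{x^l}-1)\,\sigma(x^l)F_{x^l}(i_l). \tag{10}$$

**Step 3: replacing $x^l$ by $x$.** Passing from $x$ to $x^l$ changes each $S_j$ by at most 1 and $\alpha$ by at most $1/m$. It therefore changes $\beta$ by $O(1/m)$ and, by Lemma 2(ii), each $r_j$ by $O(1)$. Consequently $g_j$ and $q^{S_i-i}$ change by factors $e^{O(1/m)}$. So do $[i]$ and $[N]-[i]$, which are sums of powers of $q$. It follows that
$$F_{x^l}(i)=F_x(i)\big(1+O(1/m)\big),\qquad q_{x^l}^{\,l-1}h_{x^l}(i)=q_x^{\,l-1}h_x(i)+O\Big(\frac1{mN}\Big). \tag{11}$$

Write $\kappa=\kappa(x)$ and $\sigma=\sigma(x)$, and let $\mu$ be the number of mistakes of $x$. Mistakes are the last positions of runs of ones, excluding a run that ends at $N$. Hence the mistakes of $x^l$ are those of $x$, each moved by at most one position, except that a mistake at $i_l$ may disappear. By (9) and (11),
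$$|\kappa(x^l)-\kappa|\le C\Big(\frac\kappa m+\frac\mu N+F_x(i_l)\,\mathbf 1\{i_l\text{ is a mistake}\}\Big).$$
In particular this difference is $O(1)$.

The mistakes occupy distinct positions, so the lower bound in (9) gives $\kappa\ge c\mu^2/N$. Summing over $l$ and using $m\le N$,
$$\sum_l|\kappa(x^l)-\kappa|\le C\Big(\kappa+\frac{m\mu}N\Big)\le C\big(\kappa+\sqrt{m\kappa}\big)\le C\sqrt m\,(1+\kappa).$$
The $O(1)$ bound gives $\sigma(x^l)\le C\sigma$, and hence $|\sigma(x^l)-\sigma|\le C\sigma^2|\kappa(x^l)-\kappa|$. Therefore
$$\sigma(x^l)=\sigma\big(1+O(\sigma)\big),\qquad\sum_l|\sigma(x^l)-\sigma|=O(\sqrt m\,\sigma). \tag{12}$$

**Step 4: the estimates.** By (9), (11), (12) and $1/m=O(\sigma)$, every $\varphi_{xy}$ is $O(\sigma)$, and
$$\operatorname{out}(x)=\kappa\sigma\big(1+O(\sigma)\big)=1+O(\sigma).$$
The first sum in (10) equals
$$\sigma\sum_lq_x^{\,l-1}h_x(i_l)+O(\sqrt m\,\sigma/N),$$
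and (8) evaluates its main term. Since $N(q_{x^l}-1)=\beta_x+O(1/m)$, the second sum in (10), multiplied by $N$, equals
$$\big(\beta_x+O(1/m)\big)\operatorname{out}(x)=\beta_x+O(\sigma).$$
This proves (6). Finally, (6) gives $|\operatorname{out}(x)-\operatorname{in}(x)|\le C(1+m\sigma)/N=O(\sigma)$, so $\operatorname{in}(x)=1+O(\sigma)$. ∎

### B.4 Completing the proof

Let $\Phi$ be the distribution function of the probability density
$$\psi(\tau)\propto\exp\Big(-\frac KN\int_{1/2}^\tau B(s)\,ds\Big),\qquad\tau\in\mathbb R.$$
The properties of $B$ show that $\psi$ is integrable, positive, $C^1$, unimodal and symmetric about $1/2$. It depends only on $m,n,\eta$.

Set $\epsilon=\eta\varepsilon/6$. By choosing the constant $C$ in the theorem large, we may assume that $m$, $\epsilon\sqrt m$ and $\epsilon^2m/\log(1/\pi)$ exceed any required constant depending on $\eta$.

**Applying Lemma 1.** Define
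$$\tau_x=\Phi^{-1}\big(\Phi(1-\eta_0)\,M(x)\big),\qquad T_x=K\tau_x.$$
Then $T$ has the law in Lemma 1, with $p(t)\propto\psi(t/K)$ on $(-\infty,(1-\eta_0)K]$ and
$$\theta(t)=-\frac{B(t/K)}N,\qquad\Theta=\frac2{\eta_0N}\le\frac1{100}.$$
Use the flow of Lemma 3. We may take $\delta(x)=C_1\sigma(x)$ for a constant $C_1$. Choose $\lambda=c_1\epsilon m/N$, where $0<c_1\le1/100$ and $C_0C_1c_1\le1/8$. Put $\Lambda=\lambda K\ge c_1\epsilon m^2/2$.

Multiplying the conclusion of Lemma 1 by $Ne^{-\Lambda\epsilon}$ gives
$$\sum_x\mathbb E\big[e^{\Lambda(\tau_x-\alpha(x)-\epsilon)}\,\Xi_x\big]\le0, \tag{13}$$
where, by (6) and with $\alpha=\alpha(x)$,
$$\Xi_x=B(\tau_x)-B(\alpha+\epsilon)+\sigma(x)\Big[\frac KN\big((\alpha+\epsilon)^\flat-\alpha\big)-C_0C_1c_1\epsilon m+O(\sqrt m)\Big].$$

**No ranking is overrated.** Suppose $\tau_x\ge\alpha+\epsilon$. Since $\tau_x\le1-\eta_0$, we have $(\alpha+\epsilon)^\flat\ge\alpha+\epsilon$. As $B$ is nondecreasing,
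$$\Xi_x\ge\sigma(x)\Big(\frac{\epsilon m}2-\frac{\epsilon m}8-C\sqrt m\Big)\ge\frac{\sigma(x)\,\epsilon m}4\ge c\epsilon.$$
If instead $\tau_x<\alpha+\epsilon$, the exponential in (13) is at most 1 and $\Xi_x\ge-Cm$. Hence (13) implies
$$\sum_x\mathbb E\big[e^{\Lambda(\tau_x-\alpha(x)-\epsilon)}\,\mathbf 1\{\tau_x\ge\alpha(x)+\epsilon\}\big]\le\frac{Cm}{\epsilon}\,|\mathcal P|\le Cm^2|\mathcal P|.$$
We have $|\mathcal P|=\binom Nm\le(e/\pi)^m\le\pi^{-3m}$. Markov's inequality now gives
$$\Pr\big(\exists x:\ \tau_x\ge\alpha(x)+2\epsilon\big)\le Cm^2\pi^{-3m}e^{-c_1\epsilon^2m^2/2}\le\tfrac12e^{-c_1\epsilon^2m^2/4}. \tag{14}$$

**Returning to $M$.** Work outside the event in (14), and let $\alpha=\alpha(x)\in[\eta,1-\eta]$. Since $\Phi(1-\eta_0)=1-\Phi(\eta_0)$,
$$M(x)=\Phi(\tau_x)+M(x)\,\Phi(\eta_0)\le\Phi(\alpha+2\epsilon)+\Phi(\eta_0).$$
Because $B\le-1$ to the left of $\eta_0$,
$$\Phi(\eta_0)\le\frac NK\,\psi(\eta_0)\le\epsilon\,\psi(\eta_0).$$
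The interval $[\alpha+2\epsilon,\alpha+3\epsilon]$ lies in $[\eta_0,1-\eta_0]$, where $\psi\ge\psi(\eta_0)$. Therefore
$$M(x)\le\Phi(\alpha+3\epsilon)<\Phi(\alpha+\varepsilon).$$

**The lower bound.** Reading a word backwards defines an order-reversing bijection $x\mapsto\bar x$ of $\mathcal P$, with $\alpha(\bar x)=1-\alpha(x)$. The function $x\mapsto1-M(\bar x)$ is again a uniformly random metric. Apply the upper bound to it and use $\Phi(1-\tau)=1-\Phi(\tau)$. This gives $M(x)>\Phi(\alpha(x)-\varepsilon)$ on the same range, with the same failure probability. Adding the two failure probabilities proves Theorem 1. ∎

## Appendix C: Proofs of Corollary 1 and Theorems 2 and 3

*Proof of Corollary 1.* Apply Theorem 1 with $\eta=\gamma/4$ and $\varepsilon=\gamma/8$. For small enough $c$, the condition $\log(1/\pi)\le cm$ ensures its hypothesis. Since $\log(1/\pi)\ge\log2$, it also ensures $K\ge8/\gamma$.

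Suppose $\alpha(y)\ge\alpha(x)+\gamma$. Form $x'$ by making $\lceil\gamma K/4\rceil$ successive corrections to $x$, and form $y'$ by undoing the same number from $y$. Both have AUROC in $[\eta,1-\eta]$, and
$$\alpha(y')-\alpha(x')\ge\gamma/2-2/K\ge2\varepsilon.$$
On the event of Theorem 1, $M(x)\le M(x')<M(y')\le M(y)$ for all such pairs. The ordering induced by $M$ is a uniform linear extension, so the claim follows after decreasing $c$. ∎

*Proof of Theorem 2.* Correcting a mistake preserves the sequence of tags along the positives and the sequence of tags along the negatives. For each choice of these two sequences, the tagged rankings form a copy of $\mathcal P$, with the same AUROC function. There are at most $|\mathcal A|^N$ copies, and every monotonicity constraint lies within one of them.

The restriction of $M$ to each copy is therefore a random metric. The function $\Phi$ is the same for all copies. Apply Theorem 1 to each copy that meets $\mathcal C$, and take a union bound. ∎

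*Proof of Theorem 3.* Given a word with $G$ ones and $G$ zeros, let $s_j$ count the zeros before its $j$-th one. This is an order isomorphism from $L(G,G)$ to the sequences $0\le s_1\le\dots\le s_G\le G$. It takes AUROC to $G^{-2}\sum_js_j$.

For monotone $f:[0,1]\to[0,1]$, the Riemann sum $G^{-1}\sum_jf(j/G)$ is within $1/G$ of $\int f$. Rounding adds an error of at most $1/G$. If $G\ge8/\gamma$ and $\int f_2\ge\int f_1+\gamma$, the AUROC of the word corresponding to $\hat f_2$ thus exceeds that of the word corresponding to $\hat f_1$ by at least $\gamma/2$. For large $G$, Corollary 1 applies with $m=n=G$ and gap $\gamma/2$, and gives the result. ∎
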